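# Hardness of Combinatorial Market Making at Any Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial prediction market accepts conditional bets, which are called off unless every event on a chosen list occurs. Given exponential time, a market maker can offer all such bets on $d$ events with a small margin and worst-case loss $O(d)$. Earlier hardness results concern particular pricing rules or arbitrage-free prices. They leave open whether an efficient market maker can protect itself by charging a larger margin. We show that it cannot, unless DNF formulas are PAC learnable in polynomial time. This holds even if the maker only has to improve by $1/\mathrm{poly}(d)$ on charging one dollar for every one-dollar ticket. It also holds for bets on rankings, subsets, tournaments and routes. For unconditional parlays we find the optimal trade-off. At loss $d^{\beta}$, for non-integer $\beta>1$, one efficient maker sells $k$-leg parlays at average price $O(k^{-\lfloor\beta\rfloor})$ for every $k$. This is optimal up to a constant factor under a hypothesis on refuting random constraint satisfaction problems.

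## 1 Introduction

An automated market maker repeatedly posts prices for tickets that pay one dollar if some event occurs. Its *loss* is the money it pays out minus the money it collects. Its margin is measured by the *overround*, the total price of tickets on all sides of a bet. Fair prices have overround 1.

In the combinatorial markets of Hanson (2003, 2007), the outcome is a list of $d$ binary events. A trader may buy a *parlay*, which is a conjunction of events or their negations, called its *legs*. A trader may also place a *conditional bet* on one event, with the stake refunded unless a given parlay holds. Hanson's logarithmic market scoring rule (LMSR) supports all these bets with loss linear in $d$, but its prices are #P-hard to compute (Chen et al., 2008).

A market operator need not use LMSR prices. It may let prices be inconsistent or depend on the order of trades, and it may cover its errors with a margin. Wide margins are indeed observed in parlay markets (Rana et al., 2026). This leaves a basic question: *is there any efficient market maker for these bets with polynomial loss, and what margin does it need?*

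For conditional bets, overround 2 is trivial, because a maker that charges one dollar for each side never loses. We prove that an efficient maker with polynomial loss and overround $2-1/\mathrm{poly}(d)$ would PAC learn DNF formulas in polynomial time. No such learner exists under assumptions on random $k$-SAT (Daniely and Shalev-Shwartz, 2016), local pseudorandom generators (Daniely and Vardi, 2021), or subexponential LWE (Vardi, 2026). The reduction needs only two structural properties of the market (Section 4), which hold in several familiar settings (Section 5). Its trader ignores the prices and places i.i.d. bets.

For unconditional parlays a margin does help, but only slightly (Section 6). Under fair pricing, the $2^k$ parlays on $k$ given events have average price $2^{-k}$. For each integer $r\ge1$ we give an efficient maker with loss $O(d^r\log d)$ and average price $O(k^{-r})$, for all $k$ simultaneously. Under a refutation hypothesis, every efficient maker with loss $d^{r+1-\Omega(1)}$ has average price $\Omega(k^{-r})$.

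### 1.1 Related Work

**Combinatorial markets.** Chen et al. (2008) prove that LMSR pricing is #P-hard even for two-leg parlays. Hossain, Wang and Yu (2025) relate LMSR and other specific scoring rules to range queries. Abernethy, Chen and Vaughan (2013) and Dudík, Lahaie and Pennock (2012) obtain tractable makers by permitting arbitrage, with loss bounds that depend on the list of securities offered. Laskey et al. (2018) restrict trades to those compatible with a graphical model. Rana et al. (2026) and Moshrefi, Rana and Viswanath (2026) obtain loss quadratic in $d$ for parlays, under assumptions on the order flow. Our lower bounds place no restriction on the pricing rule, and our upper bound places none on the traders.

**Sleeping actions.** Our starting point is the reduction of Kale, Lee and Pál (2016), which builds on Kanade and Steinke (2014). They encode an example as a set of unavailable elements. They then split a disjunction into a few actions, exactly one of which is awake in each round, and add up the regrets to these actions. We observe that an outcome violating the condition of a bet behaves like a sleeping action, and that the maker's loss behaves like per-action regret.

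This correspondence alone gives hardness only as the margin tends to zero, because an agnostic learner cannot afford a fixed fee in every round. To handle every margin, we arrange that the trader is never wrong on an awake outcome. We use the terms of a DNF formula as one-sided predictors, as in Kalai, Kanade and Mansour (2012), and present examples in pairs to make the two sides symmetric.

**Matrix prediction and refutation.** The maker of Section 6 uses matrix exponentiated gradient updates (Tsuda, Rätsch and Warmuth, 2005), which Hazan, Kale and Shalev-Shwartz (2012) applied to bets on pairs. Bounding a predicate from above by a low-degree polynomial follows Allen, O'Donnell and Witmer (2015). Turning an unrestricted predictor into a refutation algorithm follows Daniely, Linial and Shalev-Shwartz (2013).

| Bets | Time | Loss | Overround | Reference |
|---|---|---|---|---|
| All | exponential | $O(d/\varepsilon)$ | $1+\varepsilon$ is achievable | Hanson (2003) |
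| Conditional | polynomial | $\mathrm{poly}(d)$ | $2-1/\mathrm{poly}(d)$ is DNF-hard | Theorem 1 |
| Parlays | polynomial | $\mathrm{poly}(d/\varepsilon)$ | $1+\varepsilon$ for all $\varepsilon$ is DNF-hard | Corollary 1 |
| $k$-leg parlays | polynomial | $O(d^\beta)$ | $\Theta(2^k/k^{\lfloor\beta\rfloor})$ is optimal | Corollary 2 |

*Table 1: Summary of results. In the last row, $\beta>1$ is a fixed non-integer and the lower bound assumes Hypothesis 1.*

## 2 Preliminaries

A *market* of size $d$ consists of a finite outcome set $\Omega$ and a family of books. A *book* is a list of disjoint events, called its *sides*. Their union is the *condition* of the book. The book is *unconditional* if its condition is $\Omega$. The book "$E$ given $C$" has side 1 equal to $C\cap E$ and side 0 equal to $C\setminus E$.

In each round $t=1,\dots,T$, the trader names a book, with condition $C_t$. The maker posts a price $p_t(V)\in[0,1]$ for every side $V$. The trader then buys one ticket on some side $V_t$, or passes. If the outcome is $\omega$, the maker's loss is

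$$\mathrm{Loss}_T(\omega)=\sum_{t:\ \omega\in C_t}\big(\mathbf 1[\omega\in V_t]-p_t(V_t)\big),\tag{1}$$

where rounds without a purchase are omitted.

The maker may be randomized and may know $T$. It has *loss bound* $B$ if $\mathbb E\,\mathrm{Loss}_T(\omega)\le B$ for every trader and every $\omega$. It is *efficient* if each round takes time $\mathrm{poly}(d,T)$.

The maker has *overround* $\rho$ if $\sum_V p_t(V)\le\rho$ in every round. It has *average overround* $\rho$ if $\frac1T\sum_t\mathbb E\sum_Vp_t(V)\le\rho$ for every trader. This weaker requirement lets it refuse most books by pricing every side at 1. For a two-sided book, overround $1+\sigma$ means a bid–ask spread of $\sigma$.

Without a time limit, the following version of LMSR works. Fix $\varepsilon\in(0,1]$. Let $\mu_t$ be the distribution on $C_t$ with weights $\exp(\varepsilon\,\mathrm{Loss}_{t-1}(\omega))$, and post

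$$p_t(V)=\varepsilon^{-1}\ln\big(1+(e^\varepsilon-1)\mu_t(V)\big)\le(1+\varepsilon)\mu_t(V).$$

A sale leaves the total weight on $\Omega$ unchanged. So the loss is at most $\ln|\Omega|/\varepsilon$, and the overround is $1+\varepsilon$.

## 3 Pair Prediction for DNF Formulas

Our reduction passes through the following problem. Let $f$ be a DNF formula with at most $s$ terms over $n$ variables. Let $\mathcal D$ be a distribution on $\{0,1\}^n$ under which $f$ is not constant. Write $\mathcal D_1$ and $\mathcal D_0$ for $\mathcal D$ conditioned on $f=1$ and on $f=0$.

In each round, independently, a uniform bit $y_t$ is drawn, followed by $x_t^{y_t}\sim\mathcal D_1$ and $x_t^{1-y_t}\sim\mathcal D_0$. The algorithm sees $(x_t^0,x_t^1)$, outputs $g_t\in[-1,1]$, and then sees $y_t$. Its *advantage* is

$$\frac1T\sum_{t=1}^T\mathbb E\big[(2y_t-1)g_t\big].$$

**Lemma 1.** *Suppose an algorithm, given $n$ and $s$, chooses $T$, runs in total time $\mathrm{poly}(n,s)$, and has advantage at least $\kappa=1/\mathrm{poly}(n,s)$ for every $f$ and $\mathcal D$. Then DNF formulas are PAC learnable in polynomial time.*

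*Proof.* By boosting (Schapire, 1990), it suffices to find, for every $\mathcal D$ and with high probability, an efficiently computable hypothesis of error at most $1/2-1/\mathrm{poly}(n,s)$.

Estimate $\pi=\Pr_{\mathcal D}[f=1]$ to within $0.05$. If the estimate lies outside $[0.3,0.7]$, a constant hypothesis has error at most $0.35$. Otherwise $\pi\in[1/4,3/4]$, and we can sample from $\mathcal D_0$ and $\mathcal D_1$ by rejection.

Choose $t$ uniformly from $\{1,\dots,T\}$, simulate the first $t-1$ rounds, and fix the algorithm's coins for round $t$. Its output in that round is now a function $G$ of the pair it sees. Draw $u\sim\mathcal D_0$ and put

$$h(x)=\tfrac12\big(G(u,x)-G(x,u)\big).$$

Averaged over all these choices, the mean of $h$ on $\mathcal D_1$ equals the advantage. Its mean on $\mathcal D_0$ is zero, because $x$ and $u$ are then exchangeable.

Let $H(x)=\mathbf 1[h(x)>\vartheta]$, with $\vartheta$ uniform in $[-1,1]$. The expected error of $H$ is

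$$\tfrac12-\tfrac12\,\mathbb E\big[(2f(x)-1)h(x)\big]\le\tfrac12-\tfrac{\pi\kappa}2\le\tfrac12-\tfrac\kappa8 .$$

Hence $H$ has error at most $1/2-\kappa/16$ with probability at least $\kappa/8$. Repeat the construction polynomially many times and keep the best hypothesis on a fresh sample. ∎

## 4 General Hardness Result

The following two properties make a market hard. The second is modeled on the richness property of Kale, Lee and Pál.

**Definition 1.** A market of size $d\le\mathrm{poly}(n)$ is a **hard instance with parameter $n$** if it has an event $E$ and $4n$ events called *flags*, indexed by $(b,i,a)\in\{0,1\}\times\{1,\dots,n\}\times\{0,1\}$, with these properties.

1. **(Conditioning)** For every set $S$ of flags, the market offers the book "$E$ given that no flag in $S$ occurs". Descriptions of the market and of this book can be computed in time $\mathrm{poly}(n)$.
2. **(Richness)** For every $b\in\{0,1\}$ and $c\in\{0,1,\star\}^n$, there is an outcome $\omega_{b,c}$ whose occurring flags are exactly $\{(b,i,c_i):c_i\ne\star\}$, and in which $E$ occurs if and only if $b=1$.

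We identify $c$ with the term that accepts $x$ when $x(i)=c_i$ for every $i$ with $c_i\neq\star$.

Informally, the outcome $\omega_{b,c}$ applies the term $c$ to example $b$ of the pair. The bet is called off unless the term accepts. If $c$ is a term of the target formula, then whenever the bet stands, example $b$ is the positive one. A trader who bets on the position of the positive example therefore never loses in this outcome. At most $2s$ such outcomes cover all the rounds. To be safe in all of them, the maker must put nearly all of its discount on the negative example, and this reveals which example is which.

> **Algorithm 1: Pair prediction from a market maker**
>
> Start the maker on a hard instance with parameter $n$. For $t=1,\dots,T$:
> 1. Receive $(x_t^0,x_t^1)$, and let $S_t=\{(b,i,1-x_t^b(i)): b\in\{0,1\},\ 1\le i\le n\}$.
> 2. Request the book "$E$ given that no flag in $S_t$ occurs". Receive prices $p_t(0)$ and $p_t(1)$.
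> 3. Output $g_t=p_t(1)-p_t(0)$.
> 4. Receive $y_t$, and buy a ticket on side $y_t$.

**Theorem 1.** *Consider a family of markets that contains a hard instance with parameter $n$ for every $n$. Suppose it has an efficient maker with average overround $2-\gamma$, where $\gamma\ge1/\mathrm{poly}(d)$, and loss bound $B=\mathrm{poly}(d)\,T^{1-\delta}$ for a constant $\delta\in(0,1]$. Then DNF formulas are PAC learnable in polynomial time.*

*Proof.* We bound the advantage of Algorithm 1. Let $C_t$ be the condition in round $t$. The flag $(b,i,c_i)$ belongs to $S_t$ exactly when $c_i\ne x_t^b(i)$. By richness,

$$\omega_{b,c}\in C_t\iff c\text{ accepts }x_t^b.\tag{2}$$

Discard any unsatisfiable terms of $f$, and let $P$ be the set of pairs $(b,c)$ with $b\in\{0,1\}$ and $c$ a term of $f$. Then $|P|\le2s$. Two facts follow from (2).

1. *Every round is covered.* Some term $c$ of $f$ accepts the positive example $x_t^{y_t}$, so $\omega_{y_t,c}\in C_t$.
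2. *The trader wins whenever the bet stands.* Suppose $(b,c)\in P$ and $\omega_{b,c}\in C_t$. Then $f(x_t^b)=1$, so $b=y_t$. By richness, $\omega_{b,c}$ lies in side $y_t$.

By the second fact and (1), every $(b,c)\in P$ satisfies

$$\mathrm{Loss}_T(\omega_{b,c})=\sum_{t:\ \omega_{b,c}\in C_t}\big(1-p_t(y_t)\big).$$

All summands are nonnegative, and by the first fact each round appears in at least one of these sums. Therefore

$$\mathbb E\sum_{t=1}^T\big(1-p_t(y_t)\big)\le\sum_{(b,c)\in P}\mathbb E\,\mathrm{Loss}_T(\omega_{b,c})\le2sB.\tag{3}$$

Next,

$$(2y_t-1)g_t=p_t(y_t)-p_t(1-y_t)=\big(2-p_t(0)-p_t(1)\big)-2\big(1-p_t(y_t)\big).$$

Averaging over rounds, the overround bound and (3) show that the advantage is at least $\gamma-4sB/T$. Since $B/T=\mathrm{poly}(d)\,T^{-\delta}$, this is at least $\gamma/2$ for some $T=\mathrm{poly}(n,s)$. Lemma 1 completes the proof. ∎

### 4.1 Hardness for Unconditional Parlays

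A conditional bet can be assembled from parlays. To do so we split the failure of its condition according to the first leg that fails. This is the decomposition that Kale, Lee and Pál apply to disjunctions.

**Corollary 1.** *Consider the market on $d$ binary events whose books are the partitions of $\Omega$ into at most $d+1$ parlays. Suppose a maker, given $\varepsilon\in(0,1]$, achieves overround $1+\varepsilon$ and loss bound $(d/\varepsilon)^a$ in time $\mathrm{poly}(d,T,1/\varepsilon)$, where $a$ is a constant. Then DNF formulas are PAC learnable in polynomial time.*

*Proof.* We build a maker for the books "$E$ given $C$", where $C$ is a parlay and $E$ is one of the remaining binary events. Ask the given maker for the book whose sides are $C\setminus E$, $C\cap E$, and, for each $j$, "leg $j$ is the first leg of $C$ to fail". Let $q_0$ and $q_1$ be the prices of the first two sides. Post $p(y)=q_y/(q_0+q_1)$, or $1/2$ if the denominator is zero. The overround is 1.

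Suppose the trader buys side $y$. Consider the portfolio holding one unit of that side and $p(y)$ units of each failure side. In every outcome, its payoff minus $p(y)$ equals our loss on the trade. Its cost is at most

$$q_y+p(y)(1+\varepsilon-q_0-q_1)=(1+\varepsilon)p(y).$$

So our loss is at most the portfolio's profit plus $\varepsilon$.

Now buy at most one ticket from the given maker, choosing each side with probability equal to its amount in the portfolio divided by $d+1$. That maker's expected loss is the portfolio's profit divided by $d+1$. Summing over rounds, our loss bound is $(d+1)(d/\varepsilon)^a+\varepsilon T$. Take $\varepsilon=T^{-1/(a+1)}$, and apply Theorem 1 to the instance in Section 5.1. ∎

## 5 Hard Instances for Specific Markets

In each market below, $\ln|\Omega|\le\mathrm{poly}(d)$. The maker of Section 2 therefore has small overround and polynomial loss, and the obstacle is purely computational.

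### 5.1 Binary Events

Traders bet on one of $d$ binary events, given a parlay on the others. Take $d=4n+1$. Let one event be $E$ and the rest be the flags. "No flag in $S$ occurs" is a parlay. Richness holds because every combination of the events is possible.

### 5.2 Rankings

The outcome is a finishing order of $d$ contestants. Traders bet that $u$ beats $v$, given that $z$ beats everyone in a set $S$. Take $d=4n+3$, with contestants $u,v,z$ and one for each flag. A flag occurs when its contestant beats $z$, and $E$ occurs when $u$ beats $v$. For richness, put exactly the required flags ahead of $z$, and put $u$ and $v$ last in the required order.

### 5.3 $k$-Subsets

Exactly $k$ of $d$ candidates qualify. Traders bet that a candidate qualifies, given that nobody in a set $S$ does. Take $k=n+1$ and $d=5n+2$, with one candidate for each flag, one for $E$, and $n+1$ spare candidates. The outcome $\omega_{b,c}$ requires at most $n+1$ qualifiers, and spare candidates fill the remaining places.

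### 5.4 Tournaments

The outcome is a completed single-elimination bracket. Traders bet on a game, given the results of other games. Every combination of first-round results is possible. So a bracket with at least $4n+1$ first-round games contains the instance of Section 5.1.

### 5.5 Routes

The outcome is a source–sink path in a directed graph. Traders bet that it uses an edge, given that it avoids a set of edges. We use two copies of the layered graph of Kale, Lee and Pál. For $b\in\{0,1\}$, an edge $e_b$ leads from the source into a chain of $n$ stages ending at the sink. Stage $i$ has three parallel edges, labeled $(b,i,0)$, $(b,i,1)$ and $(b,i,\star)$. A flag occurs when its edge is used, and $E$ occurs when $e_1$ is used. The paths are exactly the outcomes $\omega_{b,c}$.

## 6 The Optimal Margin for Parlays

Corollary 1 excludes only vanishing margins for unconditional parlays. We now determine how large the margin must be.

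Let $\Omega=\{\pm1\}^d$. For a set $I$ of $k$ events, the *$k$-table* on $I$ is the book whose sides are the $2^k$ parlays $\{\omega_I=v\}$, for $v\in\{\pm1\}^I$. A maker has *average price* $\alpha$ on $k$-tables if its overround on them is $2^k\alpha$. The trivial value is $\alpha=1$. For large $k$, the maker posts its prices as a function of $v$ that can be evaluated in polynomial time.

### 6.1 A Market Maker for All Parlays

Fix an integer $r\ge1$. Let $N(k)=\sum_{j=0}^r\binom kj$ and $D=N(d)$. Vectors and matrices below are indexed by the $D$ sets $A$ of at most $r$ events, and $e_A$ denotes a standard basis vector.

For a parlay $(I,v)$ with $k$ legs, define $z_A=\prod_{i\in A}v_i$ if $A\subseteq I$, and $z_A=0$ otherwise. Let

$$Z_{I,v}=zz^{\top}/N(k)^2 .$$

> **Algorithm 2: Market maker for parlays, with parameter $\eta\le1/8$**
>
> Set $M=0$. Throughout, $X$ denotes $\exp(M)$. In each round:
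> 1. While some $A$ has $X_{AA}>1+2\eta$, replace $M$ by $M-\eta\,e_Ae_A^\top$.
> 2. For the requested table on $I$, let $q(v)=(1+\eta)\operatorname{tr}(XZ_{I,v})$. Post $p(v)=\min\{1,q(v)\}$.
> 3. If the trader buys $v$ and $q(v)\le1$, replace $M$ by $M+\eta Z_{I,v}$.

Step 1 plays the role of arbitrage removal in Dudík, Lahaie and Pennock (2012).

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/8$. Algorithm 2 takes time $\mathrm{poly}(D,T,1/\varepsilon)$ per round and has loss bound $8D\ln D/\varepsilon$ for every $T$. For every $k\le d$, its average price on $k$-tables is at most $(1+\varepsilon)/N(k)$.*

*Proof.* **Prices.** The prices are nonnegative because $X$ and $Z_{I,v}$ are positive semidefinite. For $A,A'\subseteq I$, the average of $z_Az_{A'}$ over $v$ is $\mathbf 1[A=A']$. After Step 1, the average of $q(v)$ is therefore

$$\frac{1+\eta}{N(k)^2}\sum_{A\subseteq I}X_{AA}\le\frac{(1+\eta)(1+2\eta)}{N(k)}\le\frac{1+\varepsilon}{N(k)}.$$

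**Loss.** Fix $\omega$, and let $w_A=\prod_{i\in A}\omega_i$. If $\omega_I=v$, then $\langle z,w\rangle=N(k)$. Hence

$$w^\top Z_{I,v}\,w\ge\mathbf 1[\omega_I=v].\tag{4}$$

Consider the potential

$$\Phi=\operatorname{tr}e^M-w^\top Mw+D\ln D-D .$$

Initially $\Phi=D\ln D$. If $\lambda$ is the largest eigenvalue of $M$, then $w^\top Mw\le D\lambda\le e^\lambda+D\ln D-D$. So $\Phi\ge0$ always.

We use the Golden–Thompson inequality, $\operatorname{tr}e^{M+Y}\le\operatorname{tr}(e^Me^Y)$ for symmetric $M$ and $Y$. For $0\preceq Z\preceq \mathrm{Id}$ and real $\theta$, convexity gives $e^{\theta Z}\preceq \mathrm{Id}+(e^\theta-1)Z$. Together these yield

$$\operatorname{tr}e^{M+\theta Z}\le\operatorname{tr}X+(e^\theta-1)\operatorname{tr}(XZ).\tag{5}$$

By (5), an update in Step 1 changes $\Phi$ by at most

$$\eta-(1-e^{-\eta})X_{AA}\le\eta-\eta(1-\eta/2)(1+2\eta)\le-\eta^2 .$$

The only nonzero eigenvalue of $Z_{I,v}$ is $1/N(k)\le1$. By (4), (5) and $e^\eta-1\le\eta(1+\eta)$, an update in Step 3 changes $\Phi$ by at most

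$$-\eta\big(\mathbf 1[\omega_I=v]-p(v)\big).$$

A sale without an update is made at price 1 and causes no loss. Summing the changes and using $\Phi\ge0$ gives $\mathrm{Loss}_T(\omega)\le D\ln D/\eta$.

**Time.** Each sale raises $\Phi$ by at most $\eta$. Step 1 therefore makes at most $(D\ln D+\eta T)/\eta^2$ updates in total. In particular $\|M\|$ is polynomially bounded, so $e^M$ can be approximated to inverse-polynomial accuracy in polynomial time.

That accuracy suffices. Implement Step 1 so that it updates only entries above $1+2\eta$ and stops only when all entries are at most $1+3\eta$. Round each $q(v)$ upward by at most $\eta/D$. The loss analysis is unchanged, and the average price is at most $\big((1+\eta)(1+3\eta)+\eta\big)/N(k)\le(1+\varepsilon)/N(k)$. ∎

### 6.2 A Matching Lower Bound

An instance of $k$-AND is a list of $m$ parlays with $k$ legs each. Its *value* is the largest fraction of them that hold in a single outcome. In a *random* instance, the parlays are independent and uniform. A randomized algorithm *certifies value below $\theta$* if, for all large $d$, it accepts a random instance with probability at least $2/3$, and accepts each instance of value at least $\theta$ with probability at most $1/3$.

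A distribution on $\{\pm1\}^k$ is *$\ell$-wise uniform* if its marginal on every set of $\ell$ coordinates is uniform. Let $\Lambda(k,\ell)$ be the largest probability that such a distribution can give to one point.

**Hypothesis 1.** *For all constants $k\ge\ell\ge2$, $0<\beta'<(\ell+1)/2$ and $\theta<\Lambda(k,\ell)$, no polynomial-time algorithm certifies value below $\theta$ for $k$-AND with $m=\lceil d^{\beta'}\rceil$.*

Kothari, Mori, O'Donnell and Witmer (2017) prove this statement for the sum-of-squares hierarchy, even at degree $d^{\Omega(1)}$. The hypothesis asserts that no polynomial-time algorithm does better. The next theorem is unconditional.

**Theorem 3.** *Fix constants $k$, $\alpha<\theta$ and $0<\beta<\beta'$. Suppose an efficient maker has loss bound $O(d^\beta)$ and average price $\alpha$ on $k$-tables. Then a polynomial-time algorithm certifies value below $\theta$ for $k$-AND with $m=\lceil d^{\beta'}\rceil$.*

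*Proof.* Let $\xi=(\theta-\alpha)/4$. In one *run*, start the maker and go through the instance in order, requesting the table of each parlay and buying that parlay. Let $R\in[0,1]$ be the mean price paid. Perform $J=\lceil\xi^{-2}\rceil$ independent runs, and accept if the mean of their values of $R$ is at most $\alpha+2\xi$.

Suppose the instance has value at least $\theta$. Applying the loss bound to its best outcome gives $\mathbb ER\ge\theta-O(d^\beta)/m\ge\alpha+3\xi$ for large $d$. By Hoeffding's inequality, we accept with probability at most $e^{-2\xi^2J}<1/3$.

Now suppose the instance is random, and consider one run. Given the past, the current table and the posted prices, the ticket bought is uniform in the table. Its conditional expected price is thus at most $\alpha$. The Azuma–Hoeffding inequality gives $\Pr[R>\alpha+\xi]\le e^{-2\xi^2m}$. By a union bound over the runs, we accept with probability $1-o(1)$. ∎

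Let $\alpha^*(k,\beta)$ be the infimum of the average prices on $k$-tables achieved by efficient makers with loss bound $O(d^\beta)$.

**Corollary 2.** *Assume Hypothesis 1. If $r\geq 1$ is an integer, $r<\beta<r+1$ and $k\ge2r+1$, then*

$$\frac1{2(2k)^r}\ \le\ \alpha^*(k,\beta)\ \le\ \Bigg(\sum_{j=0}^r\binom kj\Bigg)^{-1}.$$

*In particular, $\alpha^*(k,\beta)=\Theta_r(k^{-r})$. If $1<\beta<3/2$ and $k\ge3$ is odd, then $\alpha^*(k,\beta)=1/(k+1)$.*

*Proof.* The upper bounds follow from Theorem 2. Theorem 3 and the hypothesis give $\alpha^*(k,\beta)\ge\Lambda(k,\ell)$ whenever $2\le\ell\le k$ and $\beta<(\ell+1)/2$.

For the first claim, take $\ell=2r+1$ and use the BCH construction (Alon, Babai and Itai, 1986). Let $a=\lceil\log_2k\rceil$. Any $2r+1$ of the vectors

$$(1,u,u^3,\dots,u^{2r-1})\in\mathbb F_2^{1+ar},\qquad u\in\mathbb F_{2^a},$$

are linearly independent over $\mathbb F_2$. Evaluating a uniformly random linear functional on $k$ of them therefore gives a $(2r+1)$-wise uniform string. The zero functional has probability $2^{-1-ar}\ge1/(2(2k)^r)$.

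For the last claim, take $\ell=2$. With probability $1/(k+1)$, output the all-ones string. Otherwise, output a uniformly random string with coordinate sum $-1$. The coordinate sum then has mean $0$ and second moment $k$. By symmetry among the coordinates, the distribution is pairwise uniform. Hence $\Lambda(k,2)\ge1/(k+1)$. ∎

## 7 Conclusion

A margin does not make conditional betting tractable. Unless DNF formulas are learnable in polynomial time, an efficient maker with polynomial loss cannot guarantee even an inverse-polynomial improvement on refusing every bet. For unconditional parlays, Hypothesis 1 implies that the best average price falls only polynomially in the number of legs, while the fair price falls exponentially. The exponent is the integer part of the exponent of the loss.

Both lower bounds apply to every pricing rule. A design with small margins and polynomial loss must therefore restrict the bets it accepts or make assumptions about its traders. Our results do not decide one intermediate case: two-sided quotes on single unconditional parlays with a fixed additive spread.

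## References

- J. Abernethy, Y. Chen and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.
- S. R. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. *FOCS*, 2015.
- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock and J. Wortman. Complexity of combinatorial market makers. *EC*, 2008.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- M. Dudík, S. Lahaie and D. M. Pennock. A tractable combinatorial market maker using constraint generation. *EC*, 2012.
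- R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
- R. Hanson. Logarithmic market scoring rules for modular combinatorial information aggregation. *J. Prediction Markets*, 2007.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- P. S. Hossain, X. Wang and F.-Y. Yu. Designing automated market makers for combinatorial securities: A geometric viewpoint. *SODA*, 2025.
- A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.
- S. Kale, C. Lee and D. Pál. Hardness of online sleeping combinatorial optimization problems. *NIPS*, 2016. arXiv:1509.03600.
- V. Kanade and T. Steinke. Learning hurdles for sleeping experts. *ACM TOCT*, 2014.
- P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- K. B. Laskey, W. Sun, R. Hanson, C. Twardy, S. Matsumoto and B. Goldfedder. Graphical model market maker for combinatorial prediction markets. *JAIR*, 2018.
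- N. Moshrefi, R. Rana and P. Viswanath. LOPMM: A low-order parlay market maker. arXiv:2607.18299, 2026.
- R. Rana, V. Nadkarni, N. Moshrefi and P. Viswanath. ParlayMarket: Automated market making for parlay-style joint contracts. *AFT*, 2026. arXiv:2603.22596.
- R. E. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
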